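# Active Learning of Thresholds under Arbitrary Feature Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of locating a classification threshold when each query is displaced by unobserved random noise before it is labelled. Ramdas, Póczos, Singh and Wasserman (2014) found the minimax rates for uniform noise, assuming that the regression function is antisymmetric about the threshold, and left the removal of this assumption open. We remove it, and we allow arbitrary noise. Under Tsybakov's condition with exponent $k>1$, we determine the active and passive minimax risks for every noise law and sample size, up to constants that depend on neither. Both risks come from one convex program, with a supremum norm for active learning and a local $L^2$ norm for passive learning. We obtain explicit rates for uniform, Laplace-type and Gaussian noise. For uniform noise we also settle the case $k=1$, where consistent learning under Massart label noise is possible exactly when the bound on the flip probability is below $1/3$.

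## I. Introduction

In this paper, we study binary classification on the real line by a learner who cannot place its queries exactly. The learner requests a label at a point $W$, but the label is generated at $W+U$, where the displacement $U$ is random and unobserved. The label is more likely to be positive to the right of an unknown threshold $t$, and more likely to be negative to its left. Our objective is to find the smallest worst-case error with which $t$ can be estimated from $n$ labels. We consider both *active* learners, which choose their queries sequentially, and *passive* learners, which choose them in advance.

### A. Motivation

This is the error model of Berkson [1]. It arises when an experimenter sets a nominal dose, temperature or position, and the response depends on the value actually delivered.

With exact queries, Castro and Nowak [2] showed that active learning improves polynomially on passive learning. Ramdas et al. [3] showed that an improvement persists when $U$ is uniform on $[-\sigma,\sigma]$. Their analysis requires the regression function to be exactly antisymmetric within distance $\sigma$ of $t$. This makes the function class shrink as $\sigma$ grows, so that some of their rates improve with more noise. They identify the removal of antisymmetry as the main question left by their work.

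### B. Analytical Challenges

The learner observes a smoothed regression function. Antisymmetry guarantees that this function still changes sign at $t$. Without it, the sign change moves, and searching for it leads to the wrong point.

The threshold may not even be identifiable. The increasing functions $x$ and $x-0.1\sigma\cos(\pi x/\sigma)$ have the same average over every window of length $2\sigma$, yet their zeros differ by about $0.1\sigma$.

For a general noise law, the queries most informative about $t$ need not lie near $t$, and a deconvolution kernel need not exist. The queries must therefore be designed from the noise law and the function class together.

### C. Contributions

For $k>1$, we characterise both minimax risks for every noise law (Theorems 1 and 2). The law need not have a density, a moment or any symmetry. The characterisation holds under the usual one-sided Tsybakov condition. It also holds under the two-sided condition of [3], provided that its two constants are not too close. As a consequence, consistent learning is possible exactly when the characteristic function of the noise has no real zero.

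Under the two-sided condition with any two distinct constants, we then give explicit rates for uniform, polynomially smooth and Gaussian noise (Theorem 3). We treat $k=1$ with uniform noise in Theorem 4. Together these answer the question of [3] for every $k\ge1$.

### D. Related Works

The closest work is [3], and we know of no other minimax analysis of active threshold learning in this model. Passive problems with feature noise have a large literature. The distinction between polynomial and logarithmic deconvolution rates is classical [4]. Berkson regression is studied in [5], change-point estimation from indirect observations in [6], [7], and classification with noisily observed features in [8].

We use several established ideas. Describing a minimax risk by a modulus of continuity, and attaining it by bisection with tests, is due to Donoho and Liu [9]. For tests between convex hypotheses obtained by duality, see [10]. Sampling in proportion to the absolute weights of a linear estimator goes back to Elfving [11], and our probes are related to the probe functionals of [7]. In our problem the function class is not convex and the threshold is not a linear functional. Our main step is to show that a single convex program nevertheless governs both bounds, uniformly over all noise laws.

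## II. Formulation and Preliminaries

Let $\mu$ be a known probability law on $\mathbb R$. A query at $W$ draws a fresh $U\sim\mu$ and returns a label $Y\in\{-1,1\}$ with conditional mean $f(W+U)$. The Borel function $f:\mathbb R\to[-1,1]$ is unknown. Thus
$$\mathbb E[Y\mid W=w]=(Tf)(w):=\int f(w+u)\,\mu(du).$$

Fix $k\ge1$ and $0<c<C\le1$, and put $\alpha=k-1$. Let $\varphi(0)=0$ and $\varphi(x)=\min(|x|,1)^\alpha$ for $x\ne0$. The *one-sided class* with threshold $t$ consists of all $f$ such that
$$\operatorname{sgn}(x-t)f(x)\ge c\,\varphi(x-t)\quad\text{for all }x.$$
The *two-sided class* requires in addition that $|f(x)|\le C\varphi(x-t)$. We write $\mathcal F_t$ for whichever class is under discussion. The two-sided class is the Tsybakov class of [3] without antisymmetry. We work on $\mathbb R$ and cap $\varphi$ at $1$ so that unbounded noise is allowed.

An active learner ($\mathsf A$) may choose each query using earlier labels. A passive learner ($\mathsf P$) chooses all queries before seeing any label. Both may randomise. For a fixed $p\ge1$ and $\star\in\{\mathsf A,\mathsf P\}$, define
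$$R_n^\star=\inf\ \sup_{t\in[0,1]}\ \sup_{f\in\mathcal F_t}\big(\mathbb E|\hat t-t|^p\big)^{1/p},$$
where the infimum is over learners of type $\star$ that use at most $n$ labels. The choice $p=1$ gives the point error of [3]. For the two-sided class, $(R_n^\star)^k$ with $p=k$ is, up to constants, the minimax excess risk of threshold rules on clean uniform features.

We use the translation-invariant norms
$$\|g\|_{\mathsf A}=\sup_w|g(w)|,\qquad \|g\|_{\mathsf P}=\sup_z\Big(\int_z^{z+1}g^2\Big)^{1/2}.$$
The averaging operator $(S_rg)(x)=r^{-1}\int_{-r/2}^{r/2}g(x+u)\,du$ commutes with $T$ and increases neither norm.

Unless stated otherwise, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $(\alpha,c,C,p)$.

## III. Bisection Based Algorithm

In this section, $\alpha>0$ and $\mu$ is arbitrary. For $0<\varepsilon\le1$ and $M>1$, let $w_\varepsilon=\max(\varepsilon^\alpha,\varphi)$ and
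$$\mathcal H_M(\varepsilon)=\{h\text{ Borel}:\ h\ge\varepsilon^\alpha\text{ on }[-\varepsilon,\varepsilon],\ \ |h|\le Mw_\varepsilon\text{ on }\mathbb R\}.$$
For the two-sided class, put $\mathcal H(\varepsilon)=\mathcal H_2(\varepsilon)$. For the one-sided class, define $\mathcal H(\varepsilon)$ by replacing the last constraint with $|h|\le1$. Let
$$\omega_\star(\varepsilon)=\inf_{h\in\mathcal H(\varepsilon)}\|Th\|_\star,\qquad \varepsilon_n^\star=\sup\{\varepsilon\in(0,1]:\omega_\star(\varepsilon)\le n^{-1/2}\}.\tag{1}$$
The convex program in (1) measures how well the noise can hide a perturbation that is large enough to move the threshold by about $\varepsilon$.

### A. Converse: Non-Asymptotic Lower Bound

**Theorem 1.** *Consider the one-sided class, or the two-sided class with $C>4^{|k-2|}c$. For every $\mu$, $n$ and $\star$,*
$$R_n^\star\gtrsim\varepsilon_n^\star.$$

For $k=2$, the condition on the constants is just $C>c$. The proof uses the following properties of (1), which are also needed for the upper bound.

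**Lemma 1.**

*(a) The ratio $\omega_\star(\varepsilon)/\varepsilon^\alpha$ is non-decreasing and at most $1$.*

*(b) For $M,M'>1$ there is $\theta=\theta(\alpha,M,M')\in(0,1]$ with the following property. If $r\in(0,1]$ and $h\in\mathcal H_{M'}(r)$, then $\lambda S_rh\in\mathcal H_M(\theta r)$ for some $\lambda\in(0,1]$.*

Part (b) lets us change the constant in the envelope by changing the scale, at a cost that does not depend on $\mu$.

### B. Achievability: Handling a Displaced Sign Change

To decide on which side of $t$ a point $a$ lies, we combine labels from several locations with weights of both signs.

A *probe of resolution $r$ and strength $\gamma$* is a family of random pairs $(W_a,V_a)$, $a\in[0,1]$, such that $\mathbb EV_a^2\le1$ and
$$\operatorname{sgn}(a-t)\,\mathbb E\big[V_a\,(Tf)(W_a)\big]\ge\gamma\tag{2}$$
whenever $a,t\in[0,1]$, $f\in\mathcal F_t$ and $2r\le|a-t|\le4r$. The probe is *passive* if $W_a$ does not depend on $a$. We use only $r\le1/8$, for which necessarily $\gamma\le1$.

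**Lemma 2.** *There is $\theta\in(0,1]$, depending only on $(\alpha,c,C)$, such that for each $r\in(0,1/8]$ there is a probe of resolution $r$ and strength $c\,\omega_\star(\theta r)/4$. For $\star=\mathsf P$, the probe is passive.*

**Algorithm for threshold estimation:** We propose *Probe Bisection* (PB), which discards a quarter of the current interval at each stage. Either choice of quarter is safe when $t$ is near the midpoint. Otherwise, (2) applies.

> **Algorithm 1: Probe Bisection**
>
> **Input:** An interval $I_0\subseteq[0,1]$ of length $\Delta_0$ and an integer $J\ge 0$. For each $j<J$, a probe of resolution $r_j=\Delta_j/8$ and strength $\gamma_j>0$, where $\Delta_j=(3/4)^j\Delta_0$.
>
> **For** $j=0,\dots,J-1$:
> 1. Let $a$ be the midpoint of $I_j$.
> 2. Form $\lceil8p(J-j)\rceil$ groups, each of $\lceil4/\gamma_j^2\rceil$ independent draws $(W_a,V_a)$ from probe $j$.
> 3. Obtain a label $Y$ at each $W_a$, and sum $V_aY$ within each group.
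> 4. If more than half of the sums are positive, remove the rightmost quarter of $I_j$. Otherwise remove the leftmost quarter. Call the result $I_{j+1}$.
>
> **Output:** The midpoint $\hat t$ of $I_J$.

With passive probes, all queries can be drawn in advance, so PB is then a passive learner.

**Performance analysis of PB:** The next lemma converts probe strengths into a risk bound. It also holds for $\alpha=0$.

**Lemma 3.** *Let $b,\kappa,\varepsilon>0$ and $t\in I_0$. Suppose that for every $r\in[\varepsilon,\Delta_0/8]$ there is a probe of resolution $r$ and strength $\kappa(r/\varepsilon)^bn^{-1/2}$. Then PB, with a suitable $J$, uses at most $n$ labels and satisfies $(\mathbb E|\hat t-t|^p)^{1/p}\lesssim\varepsilon$. The constant depends only on $(b,\kappa,p)$.*

**Theorem 2.** *For either class and every $\mu$, $n$ and $\star$,*
$$R_n^\star\lesssim\varepsilon_n^\star.$$

Under the hypothesis of Theorem 1, we therefore have
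$$R_n^{\mathsf A}\asymp\varepsilon_n^{\mathsf A},\qquad R_n^{\mathsf P}\asymp\varepsilon_n^{\mathsf P},$$
uniformly over $\mu$ and $n$, with no logarithmic gap.

**Corollary 1.** *Under the hypothesis of Theorem 1, and for either $\star$, $R_n^\star\to0$ if and only if the characteristic function of $\mu$ has no real zero.*

## IV. Uniform, Laplace and Gaussian Settings

In this section, we consider the two-sided class with arbitrary $c<C$. The noise is $U=\sigma Z$ with $0<\sigma\le1$. Constants may depend on the law of $Z$, but not on $\sigma$ or $n$. Put
$$\rho=\alpha\ \text{ for }\star=\mathsf A,\qquad\rho=\alpha+\tfrac12\ \text{ for }\star=\mathsf P.$$
For $\rho>0$, the rate with exact queries is $n^{-1/(2\rho)}$.

### A. Explicit Rates for $k>1$

Call $Z$ *smooth of order $\beta$* if $\chi(\xi)=\mathbb Ee^{i\xi Z}$ is continuously differentiable and
$$|\chi(\xi)|\asymp(1+|\xi|)^{-\beta},\qquad|\chi'(\xi)|\lesssim(1+|\xi|)^{-\beta-1}.$$
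The Laplace law has order $2$, and a gamma law has order equal to its shape parameter.

**Theorem 3.** *Let $k>1$. For all $n$, $\sigma$ and $\star$, the risk $R_n^\star$ has the following order.*

| Law of $Z$ | Order of $R_n^\star$ |
|---|---|
| Uniform on $[-1,1]$ | $n^{-1/(2\rho)}+\sigma$ |
| Smooth of order $\beta>1/2$ | $n^{-1/(2\rho)}+(\sigma^{2\beta}/n)^{1/(2\rho+2\beta)}$ |
| Standard Gaussian | $n^{-1/(2\rho)}+\sigma/\sqrt{\log(e+n\sigma^{2\rho})}$ |

With antisymmetry, the rate in [3] for uniform noise is $\sigma^{1-\rho}/\sqrt n$ once $\sigma$ exceeds $n^{-1/(2\rho)}$. The first row shows that all accuracy beyond order $\sigma$ comes from that assumption. For fixed $\sigma$, active learning improves the rate in the second row, but not in the first or third.

### B. A Phase Transition for $k=1$

**Theorem 4.** *Let $k=1$ and let $Z$ be uniform on $[-1,1]$. The risks have the following orders. The passive rates hold for all $n$. The active rates hold for $n\ge n_0\log(2/\sigma)$, where $n_0=n_0(c,p)$.*

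| | Active | Passive |
|---|---|---|
| $C<3c$ | $\sigma/\sqrt n$ | $1/n+(\sigma^2/n)^{1/3}$ |
| $C\ge3c$ | $\sigma$ | $1/n+\sigma$ |

Massart noise with flip probability at most $\eta\in(0,1/2)$ corresponds to $C=1$ and $c=1-2\eta$. Consistent learning is therefore possible exactly when $\eta<1/3$. In that range, the active rate of [3] survives without antisymmetry, whereas its passive rate $\sqrt{\sigma/n}$ does not.

## V. Concluding Remarks

We determined the minimax risk of threshold learning under feature noise without an antisymmetry assumption. The key step was to express both the hardest perturbation and the best query design through one convex program.

The general characterisation does not cover $k=1$ or two-sided classes with $C\le4^{|k-2|}c$. In those cases our matching bounds are limited to Section IV. We also assume that the noise law and the class parameters are known, and the probes of Lemma 2 come from an existence argument. Adapting to unknown parameters and treating decision boundaries in higher dimensions are natural next questions.

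## Appendix A: Proof of Lemma 1

*Proof of part (a):* If $\varepsilon\le r$ and $h\in\mathcal H(r)$, then $(\varepsilon/r)^\alpha h\in\mathcal H(\varepsilon)$, because $(\varepsilon/r)^\alpha w_r\le w_\varepsilon$. This gives monotonicity. The constant function $\varepsilon^\alpha$ gives the bound $1$.

*Proof of part (b):* Let $g=S_rh$ and $M''=2^\alpha M'$. Since $w_r(x+u)\le2^\alpha w_r(x)$ for $|u|\le r$, we have
$$g(0)\ge r^\alpha,\qquad|g|\le M''w_r,\qquad|g(x)-g(0)|\le2M''r^{\alpha-1}|x|\quad\text{for }|x|\le r.$$
Set
$$\delta=\frac{M-1}{M+1},\quad\theta_0=\frac{\delta}{2M''},\quad\theta=\theta_0\Big(\frac{1-\delta}{M''}\Big)^{1/\alpha},\quad\lambda=\frac{(\theta r)^\alpha}{(1-\delta)g(0)}.$$
Then $\theta\le\theta_0<1$ and $\lambda\le\theta_0^\alpha/M''\le1$.

For $|x|\le\theta_0r$, the ratio $g(x)/g(0)$ lies in $[1-\delta,1+\delta]$. Hence $(\theta r)^\alpha\le\lambda g(x)\le M(\theta r)^\alpha$.

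For $|x|>\theta_0r$, we have $w_r(x)\le\theta_0^{-\alpha}\varphi(x)$, so $|\lambda g(x)|\le\varphi(x)$. Therefore $\lambda g\in\mathcal H_M(\theta r)$. ∎

## Appendix B: Proof of Theorem 1

We first record two lemmas. They also hold for $\alpha=0$.

**Lemma 4.** *Let $0<\varepsilon\le1/2$, $f_0\in\mathcal F_0$, $f_1\in\mathcal F_\varepsilon$ and $h=f_0-f_1$. Suppose either that $Th\equiv0$, or that $|f_0|,|f_1|\le\bar c<1$ and $\|Th\|_\star\le\kappa/\sqrt n$. Then $R_n^\star\gtrsim\varepsilon$, with a constant depending only on $(\kappa,\bar c)$.*

*Proof.* For $s\in[0,1/2]$, the functions $f_i(\cdot-s)$ have thresholds $s$ and $s+\varepsilon$ in $[0,1]$. Fix a learner, and let $\mathrm{KL}_s$ be the divergence between the two laws of its transcript. If $Th\equiv0$, then $\mathrm{KL}_s=0$.

Otherwise, the divergence between labels with means $u,v\in[-\bar c,\bar c]$ is at most $(u-v)^2/(1-\bar c^2)$. The chain rule gives
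$$\mathrm{KL}_s\le\frac1{1-\bar c^2}\sum_{i=1}^n\mathbb E\,(Th)(W_i-s)^2.$$
For an active learner, the sum is at most $\kappa^2$. For a passive learner, the law of $W_i$ does not depend on $s$, so the average of the sum over $s\in[0,1/2]$ is at most $2n\|Th\|_{\mathsf P}^2\le2\kappa^2$.

Thus $\mathrm{KL}_s\le2\kappa^2/(1-\bar c^2)$ for some $s$. By the two-point bound [12, Theorem 2.2], the event $|\hat t-t|\ge\varepsilon/2$ has probability at least $e^{-\mathrm{KL}_s}/4$ under one of the two functions. ∎

For the two-sided class, let $J_t(x)=\operatorname{sgn}(x-t)\varphi(x-t)\,[c,C]$ be the interval of allowed values of $f(x)$, and let $D_\varepsilon(x)=J_0(x)-J_\varepsilon(x)$. Call a Borel function $h$ *$\varepsilon$-admissible* if $h(x)\in D_\varepsilon(x)$ for all $x$.

Every such $h$ equals $f_0-f_1$ for some $f_0\in\mathcal F_0$ and $f_1\in\mathcal F_\varepsilon$. Indeed, take $f_1(x)$ to be the smallest point of $J_\varepsilon(x)\cap(J_0(x)-h(x))$. Both functions are bounded by $C$. Decreasing $C$ only shrinks the class, so we may assume $C<1$ whenever we use the second alternative of Lemma 4.

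**Lemma 5.** *Let $\kappa_0=2^{-\alpha-1}(C-c)$ and $q=2^{|\alpha-1|}$. There are $Q_0\ge2$ and a bounded Borel function $H$ supported in $[-Q_0,Q_0]$, depending only on $(\alpha,c,C)$, such that the following hold.*

*(a) If $|x|\ge Q_0\varepsilon$, then $D_\varepsilon(x)\supseteq[-\kappa_0\varphi(x),\kappa_0\varphi(x)]$.*

*(b) If $\alpha>0$, $C>q^2c$ and $|x|\le1-\varepsilon$, then $D_\varepsilon(x)\supseteq[qc\,\varepsilon^\alpha,\,C\varepsilon^\alpha/q]$.*

*(c) If $\varepsilon\le\varepsilon_0:=1/(Q_0+1)$, then for every $x$, the interval $D_\varepsilon(x)$ contains all numbers within $\kappa_0\varepsilon^\alpha$ of $H_\varepsilon(x):=\varepsilon^\alpha H(x/\varepsilon)$.*

*Proof.* Let $d\le d'$ be the distances from $x$ to the points $0$ and $\varepsilon$, in increasing order. Then
$$D_\varepsilon(x)=\begin{cases}(\varphi(d)+\varphi(d'))\,[c,C],&x\in[0,\varepsilon],\\ [\,c\varphi(d')-C\varphi(d),\ C\varphi(d')-c\varphi(d)\,],&x\notin[0,\varepsilon].\end{cases}$$
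In the first case $d+d'=\varepsilon$, and in the second $d'=d+\varepsilon$.

(a) Choose $Q_0\ge2$ with $(Q_0/(Q_0-1))^\alpha\le(c+C)/(2c)$. For $|x|\ge Q_0\varepsilon$, this gives $c\varphi(d')\le\frac{c+C}2\varphi(d)$. Hence $D_\varepsilon(x)$ contains $\pm\frac{C-c}2\varphi(d)$. The claim follows from $d\ge|x|/2$.

(b) Here $d'\le1$. Apply the inequalities $q^{-1}(u^\alpha+v^\alpha)\le(u+v)^\alpha\le q(u^\alpha+v^\alpha)$. Taking $(u,v)=(d,d')$ settles the first case. In the second case, take $(u,v)=(d,\varepsilon)$. The lower endpoint is then at most $qc\varepsilon^\alpha+(qc-C)d^\alpha$, and the upper endpoint is at least $C\varepsilon^\alpha/q+(C/q-c)d^\alpha$. The claim follows from $qc\le C$.

(c) For $|x|\le Q_0\varepsilon$ we have $d'\le1$. By homogeneity, the midpoint of $D_\varepsilon(x)$ has the form $\varepsilon^\alpha H(x/\varepsilon)$, which defines $H$ on $[-Q_0,Q_0]$. The half-length of $D_\varepsilon(x)$ is $\frac{C-c}2(\varphi(d)+\varphi(d'))$. This is at least $\kappa_0\varepsilon^\alpha$, since $d'\ge\varepsilon/2$. For all other $x$, use (a). ∎

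We now prove the theorem. Let $r=\varepsilon_n^\star/2$. By Lemma 1(a), $\omega_\star(r)<n^{-1/2}$. Hence some $h\in\mathcal H(r)$ satisfies $\|Th\|_\star\le n^{-1/2}$.

*One-sided class:* Put $b=(1-c)/4$ and $\varepsilon=r\min\{1,(b/c)^{1/\alpha}\}$. Let $g$ equal $-(c+b)$ on $(-\infty,0)$, zero on $[0,\varepsilon]$, and $c+b$ on $(\varepsilon,\infty)$. Since $|bh|\le b$ everywhere and $bh\ge c\varepsilon^\alpha$ on $[0,\varepsilon]$, we have
$$g+bh\in\mathcal F_0,\qquad g-bh\in\mathcal F_\varepsilon.$$
Both functions are bounded by $(1+c)/2$, so Lemma 4 gives the result.

*Two-sided class:* Let $M=C/(q^2c)>1$. Lemma 1(b) gives $h_1\in\mathcal H_M(\theta r)$ with $\|Th_1\|_\star\le n^{-1/2}$. Choose $Q\ge Q_0$ with $qcMQ^{-\alpha}\le\kappa_0$, and set
$$\varepsilon=\theta r/Q,\qquad h_2=qc\,Q^{-\alpha}h_1.$$
For $|x|\le Q\varepsilon$, we have $h_2(x)\in[qc\varepsilon^\alpha,C\varepsilon^\alpha/q]$, and Lemma 5(b) applies because $Q\varepsilon\le1/2$. For $|x|>Q\varepsilon$, we have $|h_2(x)|\le\kappa_0\varphi(x)$, and Lemma 5(a) applies. Thus $h_2$ is $\varepsilon$-admissible and $\|Th_2\|_\star\le n^{-1/2}$. Lemma 4 completes the proof. ∎

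## Appendix C: Proof of Lemma 2

Let $(a,t,f)$ be as in (2), and put $g(x)=\operatorname{sgn}(a-t)f(a+x)$. Then
$$g\ge cr^\alpha\text{ on }[-r,r],\qquad|g|\le\begin{cases}5^\alpha Cw_r&\text{(two-sided class)},\\1&\text{(one-sided class)}.\end{cases}\tag{3}$$
Let $\mathcal G\subset L^\infty(\mathbb R)$ be the set of all functions satisfying (3). It is convex and weak-* compact. For a suitable $\theta$,
$$\|TS_rg\|_\star\ge c\,\omega_\star(\theta r)\quad\text{for all }g\in\mathcal G.\tag{4}$$
For the two-sided class, this follows by applying Lemma 1(b) to $g/c$, with $M'=5^\alpha C/c$ and $M=2$. For the one-sided class, it holds because $S_rg\in\mathcal H(\theta r)$ with $\theta=\min(1/2,c^{1/\alpha})$.

If $\omega_\star(\theta r)=0$, take $V_a=0$. Assume from now on that it is positive.

Define a convex set $\mathcal L$ of linear functionals as follows.

- For $\star=\mathsf A$, take all finite convex combinations of the maps $u\mapsto\pm u(z)$.
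- For $\star=\mathsf P$, take all finite convex combinations of the maps $u\mapsto\int vu$, where $\|v\|_2\le1$ and $v$ is supported in some interval $[z,z+1]$.

In both cases, $\|u\|_\star=\sup_{\Lambda\in\mathcal L}\Lambda(u)$. Each map $g\mapsto\Lambda(TS_rg)$ is integration against an $L^1$ function, even when $\mu$ is singular, because of the factor $S_r$. It is therefore weak-* continuous.

The minimax theorem [13] allows us to exchange minimum and supremum for a bi-affine function on two convex sets, provided that the minimising variable ranges over a compact set on which the function is continuous. By (4), some $\Lambda\in\mathcal L$ therefore satisfies
$$\Lambda(TS_rg)\ge\tfrac c2\,\omega_\star(\theta r)\quad\text{for all }g\in\mathcal G.$$

*Active case:* Write $\Lambda(u)=\sum_i\lambda_is_iu(z_i)$ with $s_i=\pm1$. Draw $i\sim\lambda$, and draw $\zeta$ uniformly from $[-r/2,r/2]$. Set $W_a=a+z_i+\zeta$ and $V_a=s_i$. The left side of (2) equals $\Lambda(TS_rg)$.

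*Passive case:* Write $\Lambda(u)=\sum_i\lambda_i\int v_iu$, with $v_i$ supported in $[z_i,z_i+1]$. Draw $i\sim\lambda$, draw $W$ uniformly from $[z_i-1,z_i+3]$, and set $V_a=2(S_rv_i)(W-a)$. This interval contains the support of $(S_rv_i)(\cdot-a)$ for every $a\in[0,1]$. Hence
$$\mathbb EV_a^2=\sum_i\lambda_i\|S_rv_i\|_2^2\le1.$$
Since $S_r$ is self-adjoint, the left side of (2) equals $\frac12\Lambda(TS_rg)$. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3:* Let $Q\ge1$, and let $J\ge0$ be the least index with $r_J<Q\varepsilon$. For $j<J$, use the strength
$$\gamma_j=\kappa(r_j/\varepsilon)^bn^{-1/2}\ge\kappa Q^b(4/3)^{b(J-1-j)}n^{-1/2}.$$
Since $\gamma_j\le1$, the number of labels is at most
$$45p\sum_{j<J}\frac{J-j}{\gamma_j^2}\le\frac{45p\,n}{\kappa^2Q^{2b}}\sum_{i\ge1}i\,(3/4)^{2b(i-1)}.$$
This is at most $n$ for a sufficiently large $Q=Q(b,\kappa,p)$.

Condition on the stages before $j$, and suppose that $t\in I_j$. Stage $j$ can discard $t$ only if $2r_j\le|a-t|\le4r_j$. In that case, (2) and Chebyshev's inequality show that each group sum fails to have the sign of $a-t$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the groups fail with probability at most $e^{-p(J-j)}$.

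If $t$ is first discarded at stage $j$, the final error is at most $\Delta_j=(4/3)^{J-j}\Delta_J$. If it is never discarded, the error is at most $\Delta_J$. Therefore
$$\mathbb E|\hat t-t|^p\le\Delta_J^p\sum_{i\ge0}\Big(\frac4{3e}\Big)^{pi}\le2\Delta_J^p\le2(8Q\varepsilon)^p.\qquad∎$$

*Proof of Theorem 2:* Take $\theta$ from Lemma 2, and set $I_0=[0,1]$ and $\varepsilon=2\varepsilon_n^\star/\theta$. For $r\in[\varepsilon,1/8]$, Lemma 1(a) and the definition of $\varepsilon_n^\star$ give
$$\omega_\star(\theta r)\ge(r/\varepsilon)^\alpha\,\omega_\star(2\varepsilon_n^\star)\ge(r/\varepsilon)^\alpha n^{-1/2}.$$
Now apply Lemmas 2 and 3 with $b=\alpha$ and $\kappa=c/4$. ∎

## Appendix E: Proof of Corollary 1

Suppose that $\mathbb Ee^{i\xi U}=0$, and let $\varepsilon=\min(1/|\xi|,2^{-1/\alpha})$. The function $h(x)=2\varepsilon^\alpha\cos(\xi x)$ lies in $\mathcal H(\varepsilon)$ and satisfies $Th=0$. Hence $\varepsilon_n^\star\ge\varepsilon$ for all $n$, and Theorem 1 shows that $R_n^\star$ does not tend to zero.

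Now suppose that there is no real zero. By Theorem 2, Lemma 1(a) and the inequality $R_n^{\mathsf A}\le R_n^{\mathsf P}$, it suffices to show that $\omega_{\mathsf P}(\varepsilon)>0$ for every $\varepsilon$.

Otherwise, take $h_j\in\mathcal H(\varepsilon)$ with $\|Th_j\|_{\mathsf P}\to0$. Along a subsequence, $h_j$ has a weak-* limit $h$ with $\int_{-\varepsilon}^\varepsilon h>0$. Let $G$ be the standard normal density. For every $w$,
$$\Big|\int(G*\mu)(x)\,h_j(w+x)\,dx\Big|\le\|Th_j\|_{\mathsf P}\sum_{i\in\mathbb Z}\|G\|_{L^2[i,i+1]}\longrightarrow0.$$
Thus $h$ annihilates every translate of $G*\mu$. Wiener's theorem [14, Ch. 9] states that the translates of an integrable function whose Fourier transform never vanishes span a dense subspace of $L^1$. Hence $h=0$ almost everywhere, a contradiction. ∎

## Appendix F: Proof of Theorem 3

We first describe how to turn a weight function into a probe. Suppose that a real function $\nu\in L^1$ satisfies
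$$\operatorname{sgn}(a-t)\int\nu(x)\,(Tf)(a+x)\,dx\ge m\tag{5}$$
for all $(a,t,f)$ as in (2).

- Draw $W_a-a$ with density $|\nu|/\|\nu\|_1$, and take $V_a=\operatorname{sgn}\nu(W_a-a)$. This is an active probe of strength $m/\|\nu\|_1$.
- Draw $W$ from the standard Cauchy law. The weight $\pi(1+W^2)\nu(W-a)$ has second moment at most $2\pi\|(1+|x|)\nu\|_2^2$. Normalising it gives a passive probe of strength $\gtrsim m/\|(1+|x|)\nu\|_2$.

When $\nu$ is supported in a fixed bounded interval, as it is for uniform noise, a uniform design can replace the Cauchy law.

*The common lower bound:* By Lemma 5(c), $H_\varepsilon$ is $\varepsilon$-admissible for $\varepsilon\le\varepsilon_0$. Since $T$ increases neither the supremum norm nor the $L^2$ norm, $\|TH_\varepsilon\|_\star\lesssim\varepsilon^\rho$. Lemma 4 with $\varepsilon=\varepsilon_0n^{-1/(2\rho)}$ gives
$$R_n^\star\gtrsim n^{-1/(2\rho)}.\tag{6}$$
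This argument also applies when $\alpha=0$ and $\star=\mathsf P$.

*Uniform noise, upper bound:* For $r\ge2\sigma$, let $\nu$ be the uniform density on $[-r/2,r/2]$. Then $\nu*\mu$ is supported in $[-r,r]$, so (3) gives (5) with $m=cr^\alpha$. The resulting probes have strength $\gtrsim r^\rho$. Apply Lemma 3 with $\varepsilon=2\sigma+n^{-1/(2\rho)}$ and $b=\rho$.

*Uniform noise, lower bound:* Let $\varepsilon=\sigma/Q$ with $Q>Q_0+1$, and define
$$h(x)=\sum_{j\in\mathbb Z}H_\varepsilon(x-2j\sigma)-\frac1{2\sigma}\int H_\varepsilon.$$
This function has period $2\sigma$ and mean zero, so $Th\equiv0$. The summands have disjoint supports. The subtracted constant is at most $\varepsilon^\alpha\|H\|_1/(2Q)$ in absolute value, which is at most $\kappa_0\varepsilon^\alpha$ for large $Q$.

For $|x|\le\sigma$, Lemma 5(c) therefore gives $h(x)\in D_\varepsilon(x)$. For $|x|>\sigma$ and large $Q$,
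$$|h(x)|\le(\|H\|_\infty+\kappa_0)Q^{-\alpha}\sigma^\alpha\le\kappa_0\varphi(x),$$
so Lemma 5(a) applies. Thus $h$ is $\varepsilon$-admissible, and Lemma 4 gives $R_n^\star\gtrsim\sigma$.

*Smooth and Gaussian noise, upper bounds:* Write $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$. Fix a Schwartz probability density $K$, with $\hat K$ supported in some $[-B,B]$, $B\ge1$, such that
$$c\int_{|x|\le1}K-5^\alpha C\int_{|x|>1}|x|^\alpha K\ge c/2.$$
A sufficiently concentrated rescaling of $|\psi|^2/\|\psi\|_2^2$, where $0\neq\hat\psi\in C_c^\infty$, has these properties.

Let $\tau=\sigma/r$. Define a real function $N$ by $\hat N(\xi)=\hat K(\xi)/\chi(-\tau\xi)$, and let $\nu(x)=N(x/r)/r$. Put $\Gamma(\tau)=\|\hat N\|_2+\|\hat N'\|_2$. Plancherel's identity and the Cauchy–Schwarz inequality give
$$\|\nu\|_1\lesssim\Gamma(\tau),\qquad\|(1+|x|)\nu\|_2\lesssim r^{-1/2}\Gamma(\tau).$$
Moreover, $(\nu*\mu)(x)=K(x/r)/r$. By (3), inequality (5) holds with $m=cr^\alpha/2$. We obtain probes of strength $\gtrsim r^\rho/\Gamma(\sigma/r)$.

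If $Z$ is smooth of order $\beta>1/2$, then
$$\Gamma(\tau)^2\lesssim(1+\tau)^{2\beta}+\tau^2\int_0^B(1+\tau\xi)^{2\beta-2}d\xi\lesssim(1+\tau)^{2\beta}.$$
The strength is thus $\gtrsim\min(r^\rho,r^{\rho+\beta}\sigma^{-\beta})$. Lemma 3 applies with $b=\rho$ and with $\varepsilon$ equal to the claimed rate.

If $Z$ is Gaussian, then $\Gamma(\tau)\lesssim e^{B^2\tau^2}$. Put
$$\ell=\log(e+n\sigma^{2\rho}),\qquad\varepsilon=n^{-1/(2\rho)}+2B\sigma/\sqrt\ell.$$
We have $\sqrt n\,\varepsilon^\rho\ge\ell^{-\rho/2}\max(1,\sqrt n\,\sigma^\rho)\gtrsim\ell^{-\rho/2}e^{\ell/2}$. Consequently,
$$\sqrt n\,\varepsilon^\rho e^{-B^2\sigma^2/\varepsilon^2}\gtrsim\ell^{-\rho/2}e^{\ell/4}\gtrsim1.$$
For $r\ge\varepsilon$, the strength is therefore $\gtrsim(r/\varepsilon)^\rho n^{-1/2}$, and Lemma 3 applies again.

*Smooth and Gaussian noise, lower bounds:* Fix a real Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Choose $b>0$ with $b\|H\|_1\|\psi\|_\infty\le\kappa_0$, and let $F=H-H*(b\psi(b\,\cdot))$. Then
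$$\|F-H\|_\infty\le\kappa_0,\qquad|\hat F|\le|\hat H|,\qquad\hat F=0\text{ on }[-b,b].$$
By Lemma 5(c), $h(x)=\varepsilon^\alpha F(x/\varepsilon)$ is $\varepsilon$-admissible for $\varepsilon\le\varepsilon_0$.

Now put $\tau=\sigma/\varepsilon$. The function $Th$ is continuous because $\mu$ has a density. Fourier inversion with the Cauchy–Schwarz inequality gives the first bound below, and Plancherel's identity gives the second:
$$\|Th\|_{\mathsf A}\lesssim\varepsilon^\alpha\Big(\int_{|\xi|\ge b}|\chi(\tau\xi)|^2d\xi\Big)^{1/2},\qquad\|Th\|_{\mathsf P}\lesssim\varepsilon^{\alpha+1/2}\sup_{|\xi|\ge b}|\chi(\tau\xi)|.$$

For smooth noise, these bounds give $\|Th\|_\star\lesssim\varepsilon^\rho\tau^{-\beta}$. Take $\varepsilon=\varepsilon_0(\sigma^{2\beta}/n)^{1/(2\rho+2\beta)}$.

For Gaussian noise and $\tau\ge1$, they give $\|Th\|_\star\lesssim\varepsilon^\rho e^{-b^2\tau^2/4}$. Take $\varepsilon=\sigma/(Q\sqrt\ell)$ with $Q=\max(1/\varepsilon_0,\sqrt2/b)$, so that the right side is at most $\sigma^\rho e^{-\ell/2}$.

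In both cases $\|Th\|_\star\lesssim n^{-1/2}$. Lemma 4 and (6) complete the proof. ∎

## Appendix G: Proof of Theorem 4

Here $D_\varepsilon(x)=[2c,2C]$ on $(0,\varepsilon)$, and $D_\varepsilon(x)=[-(C-c),C-c]$ outside $[0,\varepsilon]$. The values of a function at $0$ and $\varepsilon$ do not affect its image under $T$, so we always choose them admissibly.

*Lower bounds:* The passive term $1/n$ follows from (6).

Suppose that $C\ge3c$. Let $h$ have period $2\sigma$, with $h=2c$ on $[0,\sigma)$ and $h=-2c$ on $[\sigma,2\sigma)$. Since $2c\le C-c$, this function is $(\sigma/2)$-admissible. As $Th\equiv0$, Lemma 4 gives $R_n^\star\gtrsim\sigma$.

Suppose that $C<3c$. Let $h=2c$ on $(0,\varepsilon)$, let $h=-(C-c)$ on the adjacent interval of length $2c\varepsilon/(C-c)$ to its right, and let $h=0$ elsewhere. This function is $\varepsilon$-admissible and has integral zero. Hence $(Th)(w)=0$ unless $w-\sigma$ or $w+\sigma$ lies in the support of $h$, which is an interval of length $\lesssim\varepsilon$. Also $|Th|\le\|h\|_1/(2\sigma)$. Therefore
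$$\|Th\|_{\mathsf A}\lesssim\varepsilon/\sigma,\qquad\|Th\|_{\mathsf P}\lesssim\varepsilon^{3/2}/\sigma.$$
Apply Lemma 4 with $\varepsilon=\sigma/(2\sqrt n)$ and $\varepsilon=\frac12(\sigma^2/n)^{1/3}$, respectively.

*Probes below the noise scale:* Suppose that $C<3c$ and $r\le9\sigma/4$. The function $u=Tf$ is Lipschitz, and $2\sigma u'(w)=f(w+\sigma)-f(w-\sigma)$ almost everywhere. Telescoping gives, for almost every $y$,
$$f(y)-\frac{f(y+12\sigma)+f(y-12\sigma)}2=\sigma\sum_{i=1}^6\big[u'(y-(2i-1)\sigma)-u'(y+(2i-1)\sigma)\big].\tag{7}$$

Let $(a,t,f)$ be as in (2), and let $|y-a|\le r$. Then $y$ and $a$ lie on the same side of $t$, and $|y-t|\le5r<12\sigma$. The points $y\pm12\sigma$ thus lie on opposite sides of $t$, so the fraction in (7) has absolute value at most $(C-c)/2$. The left side of (7), multiplied by $\operatorname{sgn}(a-t)$, is therefore at least $(3c-C)/2$.

Let $K$ now denote the triangular density on $[-r,r]$, so that $|K'|=r^{-2}$ on its support. Multiply (7) by $K(y-a)$ and integrate by parts. This gives (5) with $m=(3c-C)/2$, where $\nu$ is a signed sum of twelve translates of $\sigma K'$. It is supported in $[-12,12]$ and satisfies
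$$\|\nu\|_1\lesssim\sigma/r,\qquad\|\nu\|_2\lesssim\sigma r^{-3/2}.$$
We obtain active probes of strength $\gtrsim r/\sigma$ and passive probes of strength $\gtrsim r^{3/2}/\sigma$.

*Passive upper bounds:* For $r\ge2\sigma$, the uniform weight of Appendix F gives strength $\gtrsim r^{1/2}$. Lemma 3 yields $R_n^{\mathsf P}\lesssim1/n+\sigma$.

If $C<3c$, we have strength $\gtrsim\min(r^{1/2},r^{3/2}/\sigma)$ at every resolution. Lemma 3 then applies with $b=1/2$ and $\varepsilon=1/n+(\sigma^2/n)^{1/3}$.

*Active upper bounds:* We use the noisy binary search of Burnashev and Zigangirov [15], in the form given in [2]. Suppose that $[0,1]$ is divided into $L$ intervals, and that each query at a dividing point $a$ independently returns $\operatorname{sgn}(a-t)$ with probability at least $(1+c)/2$. Then $n'$ queries identify the interval containing $t$ with probability at least $1-Le^{-c'n'}$, where $c'=c'(c)>0$.

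As in [2], run this search on three shifted grids,
$$(3i\sigma+9\sigma\mathbb Z)\cap(0,1),\qquad i=0,1,2,$$
with $\lfloor n/6\rfloor$ queries each. Every grid defines at most $3/\sigma$ intervals. At most one grid has a point within $\sigma$ of $t$, and the other two satisfy the hypothesis above.

Let $\tilde t$ be the median of the midpoints of the three returned intervals. Then
$$\Pr(|\tilde t-t|>9\sigma)\le(6/\sigma)\,e^{-c'\lfloor n/6\rfloor}\le(\sigma/\sqrt n)^p,$$
provided that $n\ge n_0\log(2/\sigma)$ with $n_0$ sufficiently large. Since the error never exceeds $1$, this proves $R_n^{\mathsf A}\lesssim\sigma$.

If $C<3c$, use the remaining labels, of which there are at least $n/2$, to run PB on $I_0=[\tilde t-9\sigma,\tilde t+9\sigma]\cap[0,1]$. Only resolutions $r\le9\sigma/4$ are needed, and these have probes of strength $\gtrsim r/\sigma$. On the event $t\in I_0$, Lemma 3 applies with $b=1$ and $\varepsilon=\sigma/\sqrt n$. The complementary event contributes at most $(\sigma/\sqrt n)^p$ to $\mathbb E|\hat t-t|^p$. Hence $R_n^{\mathsf A}\lesssim\sigma/\sqrt n$. ∎
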